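\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hb}{\bar{\mathcal{H}}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mech}{\mathsf{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Worst-Case Smooth Projections of Social Networks\\ under Vertex Adjacency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{$c$-smooth projection} maps every social network to a network of small degree, leaves networks of degree at most $k$ unchanged, and sends neighboring inputs to outputs at distance at most $c$. It turns any mechanism that is private on low-degree networks into one that is private on all networks. Blocki, Blum, Datta and Sheffet constructed a $3$-smooth projection for edge adjacency and left open what is possible for vertex adjacency.

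We settle the deterministic question. The best smoothness that is independent of the number of vertices $n$ is $\Theta(k)$. The lower bound allows unlimited computation, and it allows the outputs to range over any class of graphs with bounded clique number.

We then give an efficient randomized projection into the networks of degree at most $2k$ that is $O(\log\log n)$-smooth for every $k$. All of its guarantees hold \emph{with probability one}. Hence a degree promise can be removed from any node-private mechanism, used as a black box, at the cost of protecting groups of $O(\log\log n)$ people. The same transformation preserves pure, approximate, concentrated and Gaussian differential privacy, and it serves any number of adaptive queries.
\end{abstract}

\section{Introduction}

Statistics of a social network are hard to release under differential privacy~\cite{DMNS}, because one person can in principle be connected to everybody else. Real networks are seldom like this. Blocki, Blum, Datta and Sheffet~\cite{BBDS} therefore proposed to scale the noise to the \emph{restricted sensitivity} of a query, that is, to its sensitivity over a hypothesis such as the class $\HH_k$ of networks of maximum degree at most $k$. Accuracy may rely on the hypothesis, but privacy has to hold for every network.

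Their most versatile tool is a \emph{smooth projection}. This is a map into a class of low-degree networks that fixes $\HH_k$ and stretches distances by a small factor. It does not depend on the queries, on the mechanism or on the definition of privacy. When neighboring networks differ in one edge, a $3$-smooth projection is given in~\cite{BBDS}. When they differ in all the data of one vertex, the situation is harder. Suppose that $k$ people each have exactly $k$ friends, and that a newcomer befriends them all. One step has then pushed $k$ vertices over the threshold, and moving the threshold only moves the problem. It is shown in~\cite{BBDS} that, unless $P=NP$, no efficient projection into $\HH_k$ itself is $O(1)$-smooth. That work asks whether a larger target class would help. Jain, Smith and Wagaman~\cite{JSW} raised the existence question again a decade later.

In this work we prove two theorems about this question. They are summarized in Table~\ref{tab}.

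The first shows that no deterministic projection has constant smoothness, whatever its running time and however generous its target. If a map fixes $\HH_k$ and has smoothness at most $k/8-1$, then for large $n$ its outputs contain arbitrarily large cliques (Theorem~\ref{thm:lower}). This excludes targets of bounded degree, bounded arboricity or bounded chromatic number, and every target defined by a forbidden subgraph. The bound is tight up to a constant factor.

The second shows that a randomized projection can have smoothness $O(\log\log n)$, for every $k$, without any probability of failure (Theorem~\ref{thm:main}). Its output always has degree at most $2k$, and it always equals the input on $\HH_k$. Its outputs on neighboring networks can be coupled so that they always differ in $O(\log\log n)$ vertices.

The absence of a failure probability is what makes this projection usable for every standard definition of privacy. Concentrated~\cite{BS} and Gaussian~\cite{DRS} differential privacy constrain the whole tail of the privacy loss, so that arbitrarily rare events count. As far as we know, no black-box way of removing a degree promise with a loss of $o(k)$ was available for these notions. We obtain one with loss $O(\log\log n)$ (Theorem~\ref{thm:privacy}). For instance, every vector-valued query can be answered by the Gaussian mechanism with noise within a factor $O(\log\log n)$ of its restricted $\ell_2$ sensitivity.

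Our lower bound uses Ramsey's theorem and needs $n$ to be enormous compared with $k$. The two theorems thus concern different ranges of parameters, and they do not prove that randomness is necessary for a bound like $\log\log n$. Nor do we know whether the factor $\log\log n$ can be removed.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
 & Adjacency & Randomized & Target & Smoothness \\ \hline
\cite{BBDS} & Edge & No & $\HH_k$ & $3$ \\ \hline
\cite{BBDS} & Vertex & No & $\HH_{2k}$ & $O(1+d(G,\HH_k))$ at $G$ \\ \hline
Claim~\ref{clm:det} & Vertex & No & $\HH_k$ & $2k+3$ \\ \hline
Theorem~\ref{thm:lower} & Vertex & No & Bounded clique number & $>k/8-1$ for large $n$ \\ \hline
Theorem~\ref{thm:main} & Vertex & Yes & $\HH_{2k}$ & $O(\log\log n)$ \\ \hline
\end{tabular}
\caption{Projections that fix $\HH_k$. All the upper bounds are efficient.}
\label{tab}
\end{table}

\subsection{Related Work}

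Projections and Lipschitz extensions for node privacy originate in~\cite{BBDS,KNRS}. The black-box mechanisms of these papers calibrate noise to a data-dependent bound on the smoothness. In~\cite{BBDS} the resulting error for one query is $O(\log(1/\delta)/\epsilon^2)$ times the restricted sensitivity. Raskhodnikova and Smith~\cite{RS} and Day, Li and Lyu~\cite{DLL} constructed low-sensitivity substitutes for the degree sequence. Our projection starts from the greedy construction of~\cite{DLL}. Borgs, Chayes, Smith and Zadik~\cite{BCSZ} extend any purely private mechanism from any hypothesis at a factor $2$ in $\epsilon$. Their extension is inefficient and is specific to pure privacy.

The closest results are two efficient black-box transformations for approximate privacy. Jain, Smith and Wagaman~\cite{JSW} privately test that a greedy projection is stable near the input. Aden-Ali, Sealfon, Smith, Steinke and Ullman~\cite{ASSSU} give a randomized projection that releases a degree bound and satisfies a distributional form of node stability. Its parameters $(\epsilon,\delta)$ are added to those of the downstream mechanism. For approximate privacy this avoids our multiplicative loss, and we claim no improvement in that setting. Our projection has no privacy parameters of its own and introduces no $\delta$.

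The use of Ramsey's theorem to make an algorithm depend only on the order of identifiers is due to Yao~\cite{Yao} and to Naor and Stockmeyer~\cite{NS}. Ramsey arguments have given lower bounds on the stability of deterministic algorithms for matching~\cite{YZ} and for task assignment~\cite{BKPTW}. What we add is a family of graphs on which an order-invariant projection cannot keep up with a growing degree.

\section{Preliminaries}

\subsection{Differential Privacy}

A mechanism is private on a class of inputs if its output distributions $P,Q$ on any two neighbors in the class are close. We consider three meanings of closeness.
\begin{itemize}
\item $(\epsilon,\delta)$-DP: $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. The case $\delta=0$ is \emph{pure} privacy.
\item $\rho$-zCDP: the R\'enyi divergences satisfy $D_\alpha(P\|Q)\le\rho\alpha$ for all $\alpha>1$.
\item $\gamma$-GDP: testing $P$ against $Q$ is at least as hard, at every significance level, as testing $N(0,1)$ against $N(\gamma,1)$.
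\end{itemize}
We use two standard facts~\cite{Vadhan,BS,DRS}. \emph{Group privacy:} if consecutive members of a chain $P_0,\dots,P_t$ are close, then $P_0$ and $P_t$ are close with parameters $(t\epsilon,te^{t\epsilon}\delta)$, $t^2\rho$ and $t\gamma$ respectively. \emph{Mixtures:} if every pair $(P_i,Q_i)$ is close with given parameters, then so is $(\sum_iw_iP_i,\sum_iw_iQ_i)$, for any probability vector $w$.

For finitely supported distributions $P,Q$ on a metric space, $W_\infty(P,Q)$ is the least $c$ for which some coupling of $P$ and $Q$ is supported on pairs at distance at most $c$. It obeys the triangle inequality. Write $\cA^{+c}$ for the set of points within distance $c$ of a set $\cA$. Strassen's theorem~\cite{Strassen}, which in this finite setting is the weighted form of Hall's theorem, says that
\begin{equation}\label{eq:strassen}
W_\infty(P,Q)\le c\quad\Longleftrightarrow\quad P(\cA)\le Q(\cA^{+c})\ \text{ for every subset $\cA$ of the support of $P$.}
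\end{equation}

\subsection{Graphs and Social Networks}

A social network is a graph on $V=\{1,\dots,n\}$ with a label on each vertex. We assume $n\ge3$ and write $\GG$ for the set of all networks. For $R\subseteq V$, the network $G-R$ is obtained by erasing all edges that touch $R$, and we say that the vertices of $R$ have been \emph{deleted}. Two networks are \emph{neighbors}, written $G\sim G'$, if they differ only in the label and the edges of one vertex. The resulting distance $d(G,G')$ is the least size of a set that contains all relabeled vertices and covers all edges on which $G$ and $G'$ differ. The distance between two subsets of $V$ is the size of their symmetric difference.

A hypothesis is a nonempty set $\HH\subseteq\GG$. Following~\cite{BBDS}, the restricted sensitivity of a query $f$ with values in a normed space is
\[
RS_f(\HH)=\sup_{G\ne G'\in\HH}\frac{\|f(G)-f(G')\|}{d(G,G')}.
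\]
A class $\Hb$ is \emph{deletion-closed} if membership ignores labels and $G\in\Hb$ implies $G-R\in\Hb$ for all $R$. Every $\HH_k$ is deletion-closed.

\section{Randomized Smooth Projections}

\begin{definition}
A \emph{projection} of $\HH$ into $\Hb$ is a possibly randomized map $\mu$ on $\GG$, with finitely many outcomes on each input, such that with probability one $\mu(G)\in\Hb$ for all $G$ and $\mu(G)=G$ for all $G\in\HH$. It is \emph{$c$-smooth} if $W_\infty(\mu(G),\mu(G'))\le c$ whenever $G\sim G'$.
\end{definition}

For deterministic maps this is the smoothness of~\cite{BBDS}. The randomized version is just as useful for privacy.

\begin{lemma}\label{lem:privacy}
Let $\mu$ be a $c$-smooth projection of $\HH$ into a deletion-closed class $\Hb$, and let the mechanism $\mech$ be private on $\Hb$ in any of the three senses above. Then $\mech\circ\mu$ is private on $\GG$, with the parameters that group privacy gives for $t=2c$. On $\HH$ it has the same output distribution as $\mech$.
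\end{lemma}
\begin{proof}
Suppose $G_1,G_2\in\Hb$ differ only at a set $W$ of at most $c$ vertices. Delete and relabel the vertices of $W$ one at a time, and then restore their $G_2$-edges one vertex at a time. This is a path of at most $2c$ steps inside $\Hb$, so group privacy applies to $\mech(G_1)$ and $\mech(G_2)$. For $G\sim G'$, the coupling of $\mu(G)$ with $\mu(G')$ expresses the two output distributions as mixtures of such pairs, with common weights.
\end{proof}

Smoothness on average would not suffice. Let $G$ consist of $k$ disjoint stars with $k$ leaves each and one isolated vertex. Let $G'$ join that vertex to all the centers. Suppose we delete each vertex of degree $k+1$ independently with probability $1/k$, and then release the number of isolated centers plus $N(0,s^2)$ noise. Only one center is deleted in expectation. But with probability $k^{-k}$ all of them are, and so the R\'enyi divergence of order $\alpha$ is at least $\alpha k^2/2s^2-\frac{\alpha}{\alpha-1}k\ln k$. The zCDP parameter is therefore that of a query of sensitivity $k$.

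\section{Constructing Smooth Projections}

We first show how to turn a fractional way of deleting vertices into a smooth projection, for an arbitrary hypothesis. We then supply the fractional deletions for $\HH_k$.

\subsection{A General Construction}

\begin{definition}
An \emph{$L$-smooth deletion score} for $(\HH,\Hb)$ is a map $x:\GG\to[0,1]^V$ with the following properties. (1) If $G\in\HH$ then $x(G)=0$. (2) For every $G$ we have $G-\{v:x_v(G)=1\}\in\Hb$. (3) If $G\sim G'$ then $\|x(G)-x(G')\|_1\le L$.
\end{definition}

\begin{theorem}\label{thm:general}
Let $\Hb$ be deletion-closed, and let $x$ be an $L$-smooth deletion score for $(\HH,\Hb)$ with $L\ge1$. Then there is an $O(L\log\log n)$-smooth randomized projection $\mu$ of $\HH$ into $\Hb$. It always satisfies $d(G,\mu(G))\le3L\cdot d(G,\HH)$. Sampling $\mu(G)$ takes one evaluation of $x$ and, in expectation, at most two rounds, each made of $n$ biased coin tosses and one test of membership in $\Hb$.
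\end{theorem}

The projection deletes vertices independently, and starts over if the outcome is unacceptable. The deletion probabilities must be chosen with care. Suppose that $k$ vertices are each deleted with probability $p$ on one network and with probability $p'>p$ on a neighbor. A coupling within distance $c$ forces $(p')^k\le\binom kc p^{k-c}$. So it is $\log(1/p)$ that may change by a factor of about $1+c/k$ in one step, and we let the probability depend doubly exponentially on the score. It can then travel from $1/\mathrm{poly}(n)$ to $1-1/\mathrm{poly}(n)$ at a cost of $\log\log n$. The remaining failures are rare enough to be conditioned away.

\paragraph{The projection.} Define the increasing function
\[
\sigma(z)=\begin{cases}2^{-e^{-z}}, & z\le0,\\ 1-2^{-e^{z}}, & z\ge0,\end{cases}
\]
which satisfies $\sigma(-z)=1-\sigma(z)$. For $z\in\mathbb R^V$ let $\pi_z$ be the distribution of the set that contains each $v$ independently with probability $\sigma(z_v)$. Put $\tau=n^{-6}$ and $T=\ln\log_2(1+1/\tau)$, so that $1\le T=O(\log\log n)$ and $\sigma(-T)=\tau/(1+\tau)$. Given $G$, write $x=x(G)$ and set
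\[
z_v=T\cdot\max\{-1,\,3x_v-2\},\qquad \pi_G=\pi_z .
\]
Define the \emph{balance} of a set $R\subseteq V$, and the family of \emph{acceptable} sets, by
\[
b_G(R)=\|x\|_1+\sum_{v\in R}(2x_v-1),\qquad
\Omega_G=\{R:\ G-R\in\Hb\ \text{ and }\ b_G(R)\ge0\}.
\]
Let $\nu_G$ be $\pi_G$ conditioned on $\Omega_G$. The projection draws $R$ from $\nu_G$ and outputs $\mu(G)=G-R$.

Call $v$ a \emph{mistake} of $R$ if $x_v=1$ and $v\notin R$, or if $x_v\le1/3$ and $v\in R$. Adding or removing any one vertex changes $\pi_G(R)$ by a factor between $\tau$ and $1/\tau$. Correcting a mistake multiplies $\pi_G(R)$ by exactly $1/\tau$, and raises the balance by at least $1/3$. A set without mistakes is acceptable, since it contains $\{v:x_v=1\}$ and its balance is at least $\sum_{v\in R}(3x_v-1)\ge0$. Each vertex is a mistake with probability at most $\tau$, so
\begin{equation}\label{eq:accept}
\pi_G(\Omega_G)\ge1-n^{-5}.
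\end{equation}

The analysis rests on three lemmas. The first bounds the smoothness before conditioning.

\begin{lemma}\label{lem:product}
For all $z,z'\in\mathbb R^V$ we have $W_\infty(\pi_z,\pi_{z'})\le2\|z-z'\|_1+4$.
\end{lemma}

Conditioning can increase $W_\infty$ drastically, even when the discarded event is very unlikely. The reason is that~\eqref{eq:strassen} also concerns families of tiny measure. The second lemma shows that every relevant family loses only a small \emph{fraction} of its measure, once it is enlarged a little.

\begin{lemma}\label{lem:repair}
Let $G\sim G'$, let $a\ge L$ be an integer, and let $\cB\subseteq\Omega_G^{+a}$. Then
\[
\pi_{G'}(\cB)\le e^{1/n^2}\,\pi_{G'}\big(\cB^{+14a}\cap\Omega_{G'}\big).
\]
\end{lemma}

Both proofs appear in the appendix. The third lemma recovers this loss with one more unit of distance.

\begin{lemma}\label{lem:expand}
For every product distribution $\pi$ on subsets of $V$ and every family $\cA$, we have $\pi(\cA^{+1})\ge\pi(\cA)+\pi(\cA)(1-\pi(\cA))/n$.
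\end{lemma}
\begin{proof}
Draw $X$ and $Y$ independently from $\pi$. Let $Z_i$ agree with $Y$ on the first $i$ vertices and with $X$ on the others, so that each $Z_i$ has distribution $\pi$. If $X\in\cA$ and $Y\notin\cA$, then one of $Z_1,\dots,Z_n$ lies in $\cA^{+1}\setminus\cA$. Hence $\pi(\cA)(1-\pi(\cA))\le n\,\pi(\cA^{+1}\setminus\cA)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The output lies in $\Hb$ by the definition of $\Omega_G$, and~\eqref{eq:accept} bounds the cost of rejection sampling. A nonnegative balance gives
\[
|R|\le\|x\|_1+2\sum_{v\in R}x_v\le3\|x\|_1\le3L\cdot d(G,\HH).
\]
In particular $\mu(G)=G$ for $G\in\HH$.

To prove smoothness, fix $G\sim G'$. Write $\pi,\Omega,\nu$ for the objects attached to $G$, and $\pi',\Omega',\nu'$ for those attached to $G'$. Let $a=\lceil6TL\rceil+5$. The two vectors $z$ are at $\ell_1$ distance at most $3TL$, so Lemma~\ref{lem:product} gives $W_\infty(\pi,\pi')\le a-1$.

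Let $\cA\subseteq\Omega$ and $q=(1-n^{-5})\min\{\nu(\cA),1/2\}$. By~\eqref{eq:accept} we have $\pi(\cA)\ge q$, and the function $y+y(1-y)/n$ is increasing on $[0,1]$. Applying Lemma~\ref{lem:expand}, then~\eqref{eq:strassen}, and then Lemma~\ref{lem:repair}, we get
\[
\Big(1+\frac1{2n}\Big)q\ \le\ \pi(\cA^{+1})\ \le\ \pi'(\cA^{+a})\ \le\ e^{1/n^2}\pi'(\cA^{+15a}\cap\Omega')\ \le\ e^{1/n^2}\nu'(\cA^{+15a}).
\]
Since $(1+\frac1{2n})(1-n^{-5})\ge e^{1/n^2}$ for $n\ge3$, it follows that
\begin{equation}\label{eq:half}
\nu'(\cA^{+15a})\ge\min\{\nu(\cA),1/2\}.
\end{equation}
The same holds with $G$ and $G'$ exchanged.

If $\nu(\cA)>1/2$, let $\cA'=\Omega'\setminus\cA^{+15a}$. By~\eqref{eq:half} we have $\nu'(\cA')\le1/2$. The family $(\cA')^{+15a}$ is disjoint from $\cA$, so the exchanged form of~\eqref{eq:half} gives $\nu'(\cA')\le1-\nu(\cA)$. Thus $\nu'(\cA^{+15a})\ge\nu(\cA)$ for every $\cA\subseteq\Omega$, and~\eqref{eq:strassen} gives $W_\infty(\nu,\nu')\le15a$. Finally $d(G-R,G'-R')\le|R\triangle R'|+1$, so $\mu$ is $(15a+1)$-smooth.
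\end{proof}

The coupling is used only in the analysis. The algorithm never computes it.

\subsection{Efficient Procedures for $\HH_k$}

Fix a target degree $K\ge k$. As in~\cite{DLL}, scan the edges of $G$ in lexicographic order, and keep an edge if both of its endpoints have at most $K$ kept edges so far. Let $g_v\le K+1$ be the number of edges kept at $v$, and set
\[
x_v(G)=\frac{\max\{g_v-k,\,0\}}{K+1-k}.
\]

\begin{claim}\label{clm:score}
This is an $L$-smooth deletion score for $(\HH_k,\HH_K)$, with $L=1+\frac{2(K+1)}{K+1-k}$.
\end{claim}

The claim is essentially the sensitivity bound of~\cite{DLL}. We include a proof in the appendix. For $K=2k$ it gives $L\le5$, and Theorem~\ref{thm:general} yields our main construction.

\begin{theorem}\label{thm:main}
For all $n$ and $k$ there is an $O(\log\log n)$-smooth randomized projection $\mu$ of $\HH_k$ into $\HH_{2k}$ that can be sampled exactly in expected polynomial time. It always satisfies $d(G,\mu(G))\le15\,d(G,\HH_k)$.
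\end{theorem}

Apart from the coin tosses, the expected time is linear in the size of $G$. A coin is tossed exactly by comparing its bias with a uniform real number, both computed to increasing precision. Taking $K=\lfloor(1+\eta)k\rfloor$ for $0<\eta\le1$ gives smoothness $O(\eta^{-1}\log\log n)$. Together with Lemma~\ref{lem:privacy}, the theorem gives the following.

\begin{theorem}[Privacy under vertex adjacency]\label{thm:privacy}
There is $t=O(\log\log n)$ with the following property. If a mechanism $\mech$ satisfies $(\epsilon,\delta)$-DP, $\rho$-zCDP or $\gamma$-GDP on $\HH_{2k}$, then $\mech\circ\mu$ satisfies $(t\epsilon,te^{t\epsilon}\delta)$-DP, $t^2\rho$-zCDP or $t\gamma$-GDP, respectively, on all networks. It calls $\mech$ once, and on $\HH_k$ its output distribution is that of $\mech$.
\end{theorem}

For example, let $f$ be any query with values in a Euclidean space. Adding to each coordinate of $f(\mu(G))$ Gaussian noise of standard deviation $O(RS_f(\HH_{2k})\log\log n/\gamma)$ satisfies $\gamma$-GDP on all networks. The mechanism $\mech$ may also be a whole interaction with an analyst who chooses queries adaptively. The curator samples $\mu(G)$ once and keeps it secret, so the factor $t$ does not grow with the number of queries.

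\section{Deterministic Projections and $\HH_k$}

We now determine the best smoothness, independent of $n$, that a deterministic projection can have. The upper bound is immediate.

\begin{claim}\label{clm:det}
There is an efficient deterministic $(2k+3)$-smooth projection of $\HH_k$ into $\HH_k$.
\end{claim}
\begin{proof}
Take $K=k$ in Claim~\ref{clm:score}. All scores are then $0$ or $1$, and we delete the vertices of score $1$. If two neighbors differ at $u$, the proof of that claim shows that at most $2k+2$ vertices other than $u$ change their score.
\end{proof}

A larger target and unlimited time improve on this by a constant factor at most.

\begin{theorem}\label{thm:lower}
For all $k$ and $s$ there is $n_0$ such that the following holds for $n\ge n_0$. If a deterministic map $\mu:\GG\to\GG$ fixes every network in $\HH_k$ and is $c$-smooth with $c\le k/8-1$, then some $\mu(G)$ contains a clique on $s$ vertices.
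\end{theorem}

We will raise the degree of a long, translation-invariant graph by inserting few vertices. Smoothness lets $\mu$ alter only a fraction of this graph in response. By symmetry, $\mu$ cannot single out the new vertices, so its alterations must fill a few intervals. Some long interval is therefore left intact, and we repeat the argument inside it.

\paragraph{Order invariance.} An \emph{ordered graph} is a graph with linearly ordered vertices, taken up to order-preserving isomorphism. Given an ordered graph $F$ on $m$ vertices and an $m$-element set $Y\subseteq V$, let $F_Y$ be the network that carries $F$ on $Y$, in order. All its other vertices are isolated, and all its labels have a fixed value. Color $Y$ by the function that sends each such $F$ to the ordered graph induced by $\mu(F_Y)$ on $Y$. The number of colors depends only on $m$.

Fix $N$, and apply Ramsey's theorem~\cite{Ramsey} for $m=1,\dots,N$ in turn. If $n$ is large enough in terms of $N$, we obtain an $N$-element set in which, for each $m\le N$, all $m$-element subsets have the same color. These colors assign to each ordered graph $F$ with at most $N$ vertices a graph $M(F)$ on the same vertices. This assignment has two properties.
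\begin{itemize}
\item[(M1)] If $F$ has maximum degree at most $k$, then $M(F)=F$.
\item[(M2)] Let $F'$ be the induced subgraph obtained by discarding $t$ vertices of $F$. Then the edges on which $M(F')$ differs from the restriction of $M(F)$ can be covered by $ct$ vertices.
\end{itemize}
Property (M2) holds because $F$ and $F'$ can be placed on nested subsets so that the resulting networks are at distance at most $t$.

\paragraph{Powers of paths.} Let $P^r_\ell$ be the ordered graph on $\{1,\dots,\ell\}$ in which $i$ and $j$ are adjacent when $1\le|i-j|\le r$. An \emph{$(r,\ell)$-configuration} is an ordered disjoint union $F=A\sqcup P^r_\ell\sqcup B$ in which the edges of $P^r_\ell$ that are missing from $M(F)$ can be covered by $r^2$ vertices. Here $A$ and $B$ are arbitrary ordered graphs, placed before and after the middle part.

\begin{lemma}\label{lem:step}
Suppose that $c+1\le(r+1)/4$ and $\ell\ge12r^2$, and that there is an $(r-1,\ell)$-configuration with $m\le N/2$ vertices. Then there is an $(r,\ell'')$-configuration with at most $2m$ vertices and $\ell''\ge\ell/(3r)$. Moreover, some $M(F)$ contains a clique on $r+1$ vertices.
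\end{lemma}

\begin{proof}
Let $A\sqcup P^{r-1}_\ell\sqcup B$ be the given configuration. Put $t=\lfloor\ell/r\rfloor$, $\ell'=\ell+t$ and $F=A\sqcup P^r_{\ell'}\sqcup B$.

\emph{Few vertices cover the missing edges.} Discarding from $P^r_{\ell'}$ the $t$ multiples of $r+1$ leaves exactly $P^{r-1}_\ell$. Indeed, adding $r+1$ to a surviving position adds $r$ to its rank among the survivors. So two survivors are less than $r+1$ apart if and only if their ranks are less than $r$ apart. By (M2), and since $t\le\ell'/(r+1)$, the edges of $P^r_{\ell'}$ missing from $M(F)$ are covered by a set $C$ with
\[
|C|\le(r-1)^2+(c+1)t\le r^2+\ell'/4 .
\]

\emph{The output is translation-invariant on a few intervals.} Discarding the first vertex of $P^r_{\ell'}$ from $F$ gives the same ordered graph as discarding its last vertex. Apply (M2) to both. We obtain a set $W\subseteq\{1,\dots,\ell'-1\}$ of at most $2c$ positions such that, for all $i,j\in\{1,\dots,\ell'-1\}\setminus W$,
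\[
\{i,j\}\in M(F)\iff\{i+1,j+1\}\in M(F).
\]
Cut $\{1,\dots,\ell'\}$ after each element of $W$. This produces at most $2c+1\le r/2$ intervals. Within each of them, adjacency of $i$ and $j$ in $M(F)$ depends only on $|i-j|$.

\emph{A long interval is intact.} Call an interval $I$ \emph{damaged} if some edge of $P^r_{\ell'}$ inside it is missing from $M(F)$. In that case all pairs in $I$ at some fixed difference $h\le r$ are missing. There are $|I|-h$ such pairs, and a vertex covers at most two of them, so $|I|\le2|C\cap I|+r$. The damaged intervals therefore have total length at most
\[
2|C|+r^2/2\le\ell'/2+3r^2\le3\ell'/4 .
\]
Hence some undamaged interval $I$ has length at least $\ell'/(2r)\ge6r$. Any $r+1$ consecutive vertices of $I$ form a clique in $M(F)$.

Finally, discard from $F$ the first $r$ and the last $r$ vertices of $I$. What remains has the form $A'\sqcup P^r_{\ell''}\sqcup B'$, where $\ell''=|I|-2r\ge2|I|/3\ge\ell/(3r)$. By (M2), the missing edges of its middle part are covered by $2rc\le r^2$ vertices.
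\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r_0=\lfloor k/2\rfloor$. We may assume $s>r_0$. Put $\ell_0=12s^2(3s)^s$ and $N=2^s\ell_0$, and choose $n_0$ large enough for the construction of $M$. By (M1), the graph $P^{r_0}_{\ell_0}$ is an $(r_0,\ell_0)$-configuration. For every $r>r_0$ we have $c+1\le k/8\le(r+1)/4$. Apply Lemma~\ref{lem:step} for $r=r_0+1,\dots,s$. Before each application, the middle part has at least $12s^2$ vertices and the whole graph has at most $N/2$. The last application gives a clique on $s+1$ vertices in some $M(F)$, which is an induced subgraph of an output of $\mu$.
\end{proof}

The theorem also rules out choosing a smooth set of vertices to delete, as suggested in~\cite{BBDS}.\footnote{A weaker variant in~\cite{BBDS} asks only that the number $d(G,\mu(G))$ be smooth. We do not address it.} A network is a graph stream of length one, so the theorem applies to deterministic projections of streams~\cite{JSW} as well. Some lower bound on $n$ is unavoidable, by Claim~\ref{clm:sqrt} in the appendix.

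\section{Future Questions/Directions}

\textbf{Constant Smoothness:} Is there an $O(1)$-smooth randomized projection of $\HH_k$ into $\HH_{2k}$? A positive answer would show, with Theorem~\ref{thm:lower}, that randomness is necessary. \textbf{Moderate Sizes:} What is the best deterministic smoothness when $n$ is polynomial in $k$? We know only the upper bound $O(\min\{k,\sqrt n\})$. \textbf{Other Hypotheses:} Theorem~\ref{thm:general} applies to any hypothesis with a smooth deletion score. Do networks of bounded arboricity have one?

\appendix
\section{Missing Proofs}

\noindent\textbf{Reminder of Lemma~\ref{lem:product}.} \emph{For all $z,z'\in\mathbb R^V$ we have $W_\infty(\pi_z,\pi_{z'})\le2\|z-z'\|_1+4$.}

\begin{proof}
\emph{One step.} Let $\pi$ and $\pi'$ be product distributions with marginals $p_i,p_i'\in(0,1)$. Suppose that
\[
p_i\le p_i'\le p_i^{1-\delta_i},\qquad \delta_i\ge0,\qquad \sum_i\delta_i\le1/2 .
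\]
We show that $W_\infty(\pi,\pi')\le1$. Number the vertices so that $p_1\le\dots\le p_n$. Let $\pi^j$ be the product distribution with marginals $p_i$ for $i\le j$ and $p_i'$ for $i>j$. Thus $\pi^0=\pi'$ and $\pi^n=\pi$. For $j\notin S$ define
\[
J(S,j)=\pi^j(S)\,\frac{p_j'-p_j}{1-p_j}=\pi^j(S)-\pi^{j-1}(S)=\pi^{j-1}(S\cup\{j\})-\pi^j(S\cup\{j\})\ \ge0 .
\]
Put mass $J(S,j)$ on the pair $(S,S\cup\{j\})$, and mass $\pi(S)-\sum_{j\notin S}J(S,j)$ on the pair $(S,S)$. The first marginal is $\pi$. The second marginal at $S$ is
\[
\pi(S)-\sum_{j\notin S}J(S,j)+\sum_{j\in S}J(S\setminus\{j\},j)=\pi(S)+\sum_{j=1}^n\big(\pi^{j-1}(S)-\pi^j(S)\big)=\pi'(S).
\]
It remains to check that the mass on $(S,S)$ is nonnegative. By our numbering,
\[
\frac{\pi^j(S)}{\pi(S)}\le\prod_{i>j}\frac{p_i'}{p_i}\le\prod_{i>j}p_i^{-\delta_i}\le p_j^{-\sum_{i>j}\delta_i}.
\]
Also $p_j'-p_j\le p_j^{1-\delta_j}(1-p_j^{\delta_j})\le p_j^{1-\delta_j}\delta_j\ln(1/p_j)$. Multiplying these bounds gives
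\[
\frac{J(S,j)}{\pi(S)}\le\delta_j\,\frac{\sqrt{p_j}\,\ln(1/p_j)}{1-p_j}\le\delta_j ,
\]
because the last fraction equals $y/\sinh y$ when $p_j=e^{-2y}$. Hence $\sum_{j\notin S}J(S,j)\le\pi(S)$, and we have a coupling within distance $1$.

\emph{Many steps.} Suppose we raise some coordinates of $z$ by a total of $\lambda$, and the coordinates that move stay in $(-\infty,0]$. Split the move into $\lceil2\lambda\rceil$ equal parts. For $y\le y+\delta\le0$ we have $\sigma(y+\delta)=\sigma(y)^{e^{-\delta}}\le\sigma(y)^{1-\delta}$. So each part is a step of the kind above, and the move costs at most $2\lambda+1$ in $W_\infty$. The same bound holds if the moving coordinates stay in $[0,\infty)$, because complementing all sets is an isometry that maps $\pi_z$ to $\pi_{-z}$.

An arbitrary increase by a total of $\lambda$ is a move of the first kind followed by a move of the second kind, so it costs at most $2\lambda+2$. To finish, raise both $z$ and $z'$ to their coordinatewise maximum. The two totals add up to $\|z-z'\|_1$.
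\end{proof}

\noindent\textbf{Reminder of Lemma~\ref{lem:repair}.} \emph{Let $G\sim G'$, let $a\ge L$ be an integer, and let $\cB\subseteq\Omega_G^{+a}$. Then $\pi_{G'}(\cB)\le e^{1/n^2}\pi_{G'}(\cB^{+14a}\cap\Omega_{G'})$.}

\begin{proof}
Let $u$ be the vertex at which $G$ and $G'$ differ. Throughout, mistakes refer to $G'$. We assign to every $S\in\cB$ a set $\phi(S)\in\Omega_{G'}$ such that
\begin{equation}\label{eq:repair}
|S\triangle\phi(S)|\le14a\qquad\text{and}\qquad\pi_{G'}(S)\le\tau^{|S\triangle\phi(S)|/2}\,\pi_{G'}(\phi(S)).
\end{equation}

If $S$ has at most $14a$ mistakes, correct them all. The result is acceptable, and each correction multiplies the probability by $1/\tau$. So~\eqref{eq:repair} holds.

Otherwise choose $R\in\Omega_G$ within distance $a$ of $S$, and let $R_0=R\cup\{u\}$. Then $|S\triangle R_0|\le2a$, so $R_0$ has at least $12a$ mistakes. The networks $G'-R_0$ and $G-R_0$ have the same edges, and hence $G'-R_0\in\Hb$. Moreover
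\[
b_{G'}(R_0)\ge b_{G'}(R)-1\ge b_G(R)-3L-1\ge-4a .
\]
Obtain $\phi(S)$ from $R_0$ by correcting $12a$ mistakes. In doing so, remove a vertex only after all vertices of score $1$ have been inserted. Then $\phi(S)$ contains either $R_0$ or all vertices of score $1$, and in both cases $G'-\phi(S)\in\Hb$. The balance has risen by at least $4a$, so $\phi(S)\in\Omega_{G'}$. Finally, $|S\triangle\phi(S)|\le14a$ and
\[
\pi_{G'}(S)\le\tau^{-2a}\pi_{G'}(R_0)=\tau^{10a}\pi_{G'}(\phi(S)),
\]
which gives~\eqref{eq:repair}.

By~\eqref{eq:repair}, the sets that are mapped to a given $S^*$ have total probability at most
\[
\pi_{G'}(S^*)\sum_{j=0}^n\binom nj\tau^{j/2}=(1+n^{-3})^n\,\pi_{G'}(S^*)\le e^{1/n^2}\pi_{G'}(S^*).
\]
Summing over $S^*\in\cB^{+14a}\cap\Omega_{G'}$ proves the lemma.
\end{proof}

\noindent\textbf{Reminder of Claim~\ref{clm:score}.} \emph{The map $x$ is an $L$-smooth deletion score for $(\HH_k,\HH_K)$, with $L=1+\frac{2(K+1)}{K+1-k}$.}

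\begin{proof}
If $G\in\HH_k$ then every $g_v$ is at most $k$, so $x(G)=0$. A vertex of score less than $1$ has $g_v\le K$, so every edge between two such vertices was kept. Hence deleting the vertices of score $1$ leaves maximum degree at most $K$.

For smoothness, run the scans of $G$ and $G-\{u\}$ side by side. Let $\Phi$ be the sum, over $v\ne u$, of the absolute difference between the two current counts at $v$. A kept edge at $u$ raises $\Phi$ by at most $1$, and there are at most $K+1$ such edges. Any other edge changes $\Phi$ only if one scan keeps it and the other rejects it. In that case one of its endpoints has count $K+1$ in the rejecting scan and a smaller count in the other scan. The term of this endpoint drops by $1$, and the term of the other endpoint rises by at most $1$. So $\Phi\le K+1$ at the end.

If $G\sim G'$ differ at $u$, then $G-\{u\}$ and $G'-\{u\}$ have the same edges. Therefore $\sum_{v\ne u}|g_v(G)-g_v(G')|\le2(K+1)$. The score of $u$ itself changes by at most $1$.
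\end{proof}

\section{Additional Claims}

\begin{claim}\label{clm:sqrt}
For every $k$ there is an efficient deterministic $O(\sqrt n)$-smooth projection of $\HH_k$ into $\HH_{2k}$.
\end{claim}
\begin{proof}
Let $x$ be the $5$-smooth score for $K=2k$. Put $q=\lceil\sqrt n\rceil$ and $t(G)=\lceil\|x(G)\|_1\rceil$. Delete all vertices of score $1$ and all vertices $v\le q\,t(G)$. This map fixes $\HH_k$ and takes values in $\HH_{2k}$. For $G\sim G'$ we have $|t(G)-t(G')|\le5$. If both values are at least $q$, then every vertex is deleted in both networks. Otherwise each network has at most $q+4$ vertices of score $1$, and the two initial segments differ in at most $5q$ vertices. So the deleted sets differ in at most $7q+8$ vertices.
\end{proof}

\end{document}
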